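# Truthful Crowdsensing Scheduling: Optimal Offline and Random-Order Ratios up to a Vanishing Additive Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Mobile Crowdsensing Scheduling (MCS) problem of Han, Zhang and Luo, an owner with a fixed budget buys sensing time from users with private costs and private availability windows. The ratios of their mechanisms grow linearly with the public bound $\lambda$ on window length, and their online mechanism needs windows to be reported honestly. We determine the best ratios of randomized truthful mechanisms up to an additive term that vanishes as $\lambda$ grows. With $H_\lambda$ the harmonic number, the best ratio is $H_\lambda+o(1)$ offline, and $eH_\lambda+o(1)$ when a known number of users arrive in uniformly random order. For every $\lambda$ we also obtain the explicit ratios $H_{\lambda-1}+4$ and $eH_\lambda+44$. As in the original model, users are paid only for completed schedules. Our mechanisms are universally truthful in both cost and window, are individually rational, never exceed the budget, and run in time polynomial in the input size and $\lambda$.

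## 1 Introduction

Mobile crowdsensing relies on people who spend battery power and time to collect data, so the application owner has to pay them. Only a user knows what sensing costs them and when they are free, and they may misstate either to earn more. The owner must nevertheless obtain good temporal coverage within a budget, often while users are still arriving.

Han, Zhang and Luo [1] formalized this as the MCS problem and gave offline and online mechanisms with $O(1)$ ratios. Those statements treat the maximum window length $\lambda$ as a constant. The offline ratio given in their analysis is $7\lambda e/(e-1)\approx 11\lambda$, and the online ratio is also linear in $\lambda$. They left open online truthfulness for windows.

Later work on multi-unit procurement points to a logarithmic dependence. Chan and Chen [2] gave an argument that yields a lower bound of $H_\lambda=\sum_{k=1}^\lambda 1/k$. They also achieved the ratio $4(1+\ln(n\lambda))$ for $n$ sellers with additive values and public capacities at most $\lambda$, meeting the budget only in expectation. Neogi, Pashkovich and Swamy [3] obtained logarithmic ratios for richer valuations, under an assumption that excludes private availability.

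We identify the optimal ratios, including the leading coefficient and the constant term. Our contributions are as follows.

- **Offline.** We achieve $H_{\lambda-1}+4$ for every $\lambda$, and $H_\lambda+o(1)$ as $\lambda\to\infty$. At $\lambda=10$, the value simulated in [1], the guarantee improves from about $111$ to $6.83$.
- **Online.** For random arrival order and known $n$, we achieve $eH_\lambda+44$ for every $\lambda$, and $eH_\lambda+O(\lambda^{-c})$ for an absolute constant $c>0$. These mechanisms are truthful in windows as well as costs, which answers the question of [1].
- **Lower bound.** For every $\lambda$, no truthful online mechanism that always meets the budget beats $eH_\lambda$ for all $n$. This holds even if everything except the costs is known in advance.

The vanishing-error bounds take effect only for extremely large $\lambda$, so the explicit bounds are the relevant ones in practice.

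Sec. 2 gives the model and Sec. 3 the building blocks. Secs. 4 and 5 present the offline and online mechanisms, and Sec. 6 the lower bound. Sec. 7 discusses related work and Sec. 8 concludes. Proofs omitted from the main text appear in full in the Appendix.

## 2 Modeling and Problem Formulation

### 2.1 The Scheduling Problem

We use the model of [1], with the budget scaled to $1$. Each user $i\in N=\{1,\dots,n\}$ can perform one task, which they cannot misreport. This task is worth $\mu_i>0$ per time unit. A *slot* is a task together with a unit time interval with integer endpoints.

User $i$ privately knows a cost $d_i>0$ per slot and a window $T_i$ of at most $\lambda$ consecutive slots of their task. We write $\rho_i=d_i/\mu_i$, $H=H_\lambda$ and $H_0=0$.

A mechanism collects bids and assigns each user a subset of the declared window and a nonnegative payment. Its *revenue* is the total value of the distinct slots covered. OPT is the largest revenue of a schedule of true cost at most $1$. A mechanism has *ratio* $\alpha$ if its expected revenue is at least $\mathrm{OPT}/\alpha$ on every instance.

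The model of [1] also permits fractional slots, rounding down the covered time of each task. This does not change OPT, since whole slots give a cheapest cover of any integer amount of time. Our lower bound allows fractional schedules too.

### 2.2 Offline and Online Truthfulness

Utility is payment minus true cost. As in [1], a user is paid only after performing the whole assigned schedule. Online, $n$ is known, the arrival order is uniformly random, and each schedule and payment is fixed on arrival.

Call a mechanism *admissible* if, for every outcome of its coins and every arrival order:

- reporting the true cost and window is a dominant strategy;
- truthful users have nonnegative utility (individual rationality, IR);
- the payments total at most $1$.

We also require time polynomial in the input size and $\lambda$, counting each random draw as one step.

We prove truthfulness by the standard *menu argument*. Fix the coins, the order and the other bids. Suppose every bid of $i$ results in a schedule and payment from one fixed list that includes $(\emptyset,0)$. If the true bid results in a best entry among those $i$ can perform, then truthfulness and IR follow, because the other entries pay nothing.

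Ties between users are always broken in favor of the smaller index.

## 3 Approximation Tools for MCS

Let $K_i=\min\{|T_i|,\lfloor1/d_i\rfloor\}$. Then $V_i=\mu_iK_i$ is the best revenue from user $i$ alone. For $S\subseteq N$, let $\Phi(S)$ be the value of the following linear program in variables $x_{is}\ge0$, for $i\in S$ and $s\in T_i$:

$$\max\sum_{i,s}\mu_ix_{is}\quad\text{s.t.}\quad \sum_i x_{is}\le1\ \ \forall s,\qquad \sum_s x_{is}\le K_i\ \ \forall i,\qquad \sum_{i,s}d_ix_{is}\le1 .$$

The function $\Phi$ is monotone and subadditive, and $\Phi(\{i\})=V_i$. Let $o$ be the user with the largest $V_i$, and put $V=V_o$ and $W=\Phi(N\setminus o)$. Then

$$\mathrm{OPT}\le\Phi(N)\le V+W. \tag{1}$$

In the analysis we assume $V>0$, since otherwise $\mathrm{OPT}=0$.

An optimal solution for $S$ defines *contributions* $w_i=\mu_i\sum_sx_{is}\le V_i$. For $F\subseteq S$ we have $w(F)\le\Phi(F)\le u(F)$, where $u(F)$ is the value of $\bigcup_{i\in F}T_i$. By the budget constraint,

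$$\text{users with }\rho_i>1/z\text{ contribute at most }z\text{ in total.} \tag{2}$$

Our mechanisms use the following devices.

**Contracts.** A contract of size $k$ pays $1$ for $k$ slots. User $i$ accepts it exactly when $K_i\ge k$, and an acceptance ends the mechanism. A random size $J$ is *harmonic* if $\Pr[J=k]=1/(kH)$ for $1\le k\le\lambda$.

**Samples.** A $p$-sample $A$ contains each user independently with probability $p$, and $B=N\setminus A$. Online, $A$ consists of the first $\mathrm{Bin}(n,p)$ arrivals. Given $A$, the order of $B$ is uniform.

**Post$(\tau)$.** Process users in sequence. If the revenue so far is $R$, offer user $i$ the price $\mu_i/\tau$ per slot for at most $\lfloor(\tau-R)/\mu_i\rfloor$ uncovered slots. The user supplies as many as possible if $\rho_i\le1/\tau$, and none otherwise. Post$(0)$ buys nothing.

**Probe$(z,L)$.** Draw $\ell$ uniformly from $\{1,\dots,L\}$ and put $\tau=z2^{-\ell}$. With equal probabilities, either run Post$(\tau)$ or offer a contract of size $1$ to each user with $\mu_i>\tau/2$.

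Both procedures pay at most $1$ and are truthful by the menu argument.

**Lemma 1.** *If $F$ is a set of processed users with $\rho_i\le1/\tau$ and $\mu_i\le\bar\mu$, then Post$(\tau)$ earns at least $\min\{\tau-\bar\mu,\,u(F)\}$.*

**Lemma 2.** *If $\Phi(B)\ge2^{1-L}z>0$, then Probe$(z,L)$ on $B$ earns at least $\min\{z,\Phi(B)\}/(16L)$ in expectation.*

**Lemma 3.** *Let $A$ be a $1/e$-sample. Conditioned on either $o\in A$ or $o\in B$, we have $\min\{\Phi(A),\Phi(B)\}\ge W/18$ with probability at least $1/25$.*

The next mechanism recovers a constant fraction of $W$. Combining sampling with a purchase at the second-best user's value is an idea of [3].

**Algorithm 1: Competing with all users but the best**

1. Take a $1/2$-sample $A$.
2. With probability $8/33$, run Post$(\Phi(A)/2)$ on $B$.
3. Otherwise offer each $i\in B$ a contract of the least size $k\ge1$ such that $\mu_ik\ge V_j$ for all $j\in A$.

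**Lemma 4.** *Algorithm 1 is an admissible online mechanism with expected revenue at least $W/44$.*

## 4 Offline Mechanisms for MCS

Our first mechanism mixes posted prices with a variant of the proportional-share rule [5]. The variant reserves room for a window of maximum length, so a user's prices do not depend on their declared window.

**Algorithm 2: An offline mechanism for every $\lambda$**

1. Discard users with $K_i=0$. Scale values so that the largest remaining $\mu_i$ is $1$.
2. Draw $j\in\{1,\dots,\lambda,\infty\}$ with probability $\omega_j/(H_{\lambda-1}+4)$, where $\omega_1=\omega_\infty=2$ and otherwise $\omega_j=1/(j-1)$.
3. If $j\le\lambda$, run Post$(j)$ in decreasing order of $\mu_i$.
4. If $j=\infty$, sort users by increasing $\rho_i$. Let $C_i$ be the value of the union of the windows of $i$'s predecessors. Admit $i$ if $\rho_i(C_i+\lambda)\le1$, and assign $i$ all slots of $T_i$ outside that union. For each such slot, pay the supremum of the cost bids at which $i$ would receive it.

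**Theorem 1.** *For every $\lambda\ge1$, Algorithm 2 is admissible and has ratio $H_{\lambda-1}+4$.*

*Proof.* **Admissibility.** The scaling is the same for all bids of $i$ that survive Step 1. In Step 4, whether $i$ receives a declared slot is monotone in $d_i$ and independent of the rest of $T_i$. Each slot thus has a fixed price, and $i$ receives a most profitable set. Hence the menu argument applies to Steps 3 and 4. A user whose true $K_i$ is $0$ cannot profit from any payment of at most $1$.

Let $R$ be the revenue of Step 4. The admitted users form a prefix of the order. The last of them has $C_i+\lambda\ge R$, so all of them have $\rho_i\le1/R$. An admitted user who raised $\rho_i$ above $1/R$ would come after all other admitted users. They would then have $C_i\ge R-\lambda$ and be rejected. So each slot of $i$ costs at most $\mu_i/R$, and the total payment is at most $1$.

**Ratio.** For a slot $s$ offered by a remaining user, let $u_s$ be its value and $\rho_s$ the least $\rho_i$ among the remaining users offering it. For every $z>0$, the budget constraint gives

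$$\mathrm{OPT}\le z+\sum_su_s(1-z\rho_s)^+. \tag{3}$$

The first user rejected in Step 4, if any, has $C_i=R$. So every slot not bought in that step has $\rho_s>1/(R+\lambda)$. Taking $z=R+\lambda$ gives $\mathrm{OPT}\le2R+\lambda$.

Let $R_j$ be the revenue of Post$(j)$, and let $S_j$ be the value of the slots with $\rho_s\le1/j$. Then $R_1=1$, and $R_j\ge\min\{j-1,S_j\}$ by Lemma 1. Let $t\le\lambda$ be maximal such that $R_j\ge j-1$ for all $j\le t$. Then $\sum_{j\le t}\omega_jR_j\ge t+1$, which settles the case $t=\lambda$.

If $t<\lambda$, then $S_{t+1}<t$, and so $R_j\ge S_j$ for all $j>t$. Apply (3) with $z=t+1$. Slots bought in Step 4 contribute at most $R$.

For any other slot with $\rho_s\le1/(t+1)$, put $m=\min\{\lambda,\lfloor1/\rho_s\rfloor\}$. Either $\rho_s>1/(m+1)$, or $m=\lambda$ and $\rho_s>1/(\lambda+R)\ge1/\lambda-R/\lambda^2$. In both cases,

$$1-(t+1)\rho_s\le\frac{m-t}{m+1}+\frac R\lambda\le\sum_{j=t+1}^m\omega_j+\frac R\lambda .$$

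Such a slot is counted in $S_{t+1},\dots,S_m$, and these slots have total value below $\lambda$. Therefore

$$\mathrm{OPT}\le t+1+\sum_{j=t+1}^\lambda\omega_jS_j+2R\le\sum_{j=1}^\lambda\omega_jR_j+\omega_\infty R.\qquad\square$$

To remove the additive constant, we give every user an independent harmonic contract and turn to posted prices when no valuable contract is accepted. Put

$$\gamma=10^{-4},\qquad\delta=H^{-\gamma},\qquad\Psi_k(S)=\min_{|D|\le k}\Phi(S\setminus D).$$

**Algorithm 3: An offline mechanism for large $\lambda$**

1. With probability $88\delta/H$, run Algorithm 1 and stop.
2. Draw independent harmonic $J_i$ and a $1/2$-sample $A$. Put $X_i=\mu_iJ_i\mathbf 1[J_i\le K_i]$ and $\theta=\Psi_2(A)/\sqrt H$.
3. Each $i\in B$ with $X_i>\theta$ is a *candidate*. The user $a\in A$ with the largest $X_a$ is a candidate if $X_a>\Psi_1(A\setminus a)/\sqrt H$.
4. If there are candidates, give the one with the largest $X_i$ a contract of size $J_i$.
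5. Otherwise draw $\ell$ uniformly from $\{1,\dots,\lceil\log_2(8/\delta)\rceil\}$ and put $\tau=\Psi_2(A)2^{-\ell}$. Run Post$(\tau)$, in index order, on the users $i\in B$ with $\mu_iJ_i\le\tau$.

**Theorem 2.** *For all sufficiently large $\lambda$, Algorithm 3 is admissible and has ratio $H_\lambda+O(H_\lambda^{-\gamma})$.*

## 5 Online Mechanisms for MCS

Draw one harmonic $J$, and give user $i$ the *score* $Y_i=V_i\mathbf 1[J\le K_i]$. Write $i\succ b$ if $i$ has a higher score than $b$, with ties broken by index.

Given an earlier user $b$ and a number $\theta\ge0$, we can truthfully hire the first later user with $i\succ b$ and $Y_i>\theta$. Offer each arriving $i$ a contract of the least size $k\ge J$ such that a score of $\mu_ik$ would meet both conditions. This size is independent of $i$'s bid, and $i$ accepts exactly when $Y_i$ meets both conditions. A hire earns at least $\max\{\mu_iJ,\theta\}$.

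The *plain rule*, which is the classical secretary rule [8], [9], takes a $p$-sample $A$ with $p=1/e$. It hires the first user of positive score who beats all of $A$. Let $j(A)$ be the number of users who beat all of $A$, with $j(\emptyset)=n$. Then

$$\sum_{A:\,j(A)\ge1}\frac{\Pr[A]}{j(A)}=\sum_{j=1}^{n-1}\frac{p(1-p)^j}{j}+\frac{(1-p)^n}{n}\ge\sum_{j\ge1}\frac{p(1-p)^j}{j}=\frac1e. \tag{4}$$

**Theorem 3.** *For every $\lambda\ge1$, there is an admissible random-order mechanism with ratio $eH_\lambda+44$.*

*Proof.* If $J=k\le K_o$, then $o$ has the top score, and by (4) the plain rule hires $o$ with probability at least $1/e$. Each such $k$ contributes at least $\mu_o/(eH)$, for a total of $V/(eH)$. Run the plain rule and Algorithm 1 with probabilities proportional to $eH$ and $44$, and apply (1) and Lemma 4. $\square$

This mixture loses an additive constant because it sometimes abandons the search for the top user. The next mechanism abandons the search on certain samples, yet still finds a dominant user with probability at least $1/e$. Put $L=\lfloor H/(4\cdot10^6)\rfloor$.

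**Algorithm 4: An online mechanism for large $\lambda$**

1. Draw a harmonic $J$, a uniform $f\in\{1,2\}$ and a $1/e$-sample $A$. Define $\theta(S)=\Phi(S)/f$.
2. Call $i\in B$ *qualified* if $i$ beats all of $A$ and $Y_i>\theta(A)$. Call $A$ *open* if it is nonempty and its top user $a$ has $Y_a\le\theta(A\setminus a)$.
3. If $A$ is not open, hire the first qualified user.
4. If $A$ is open, do one of the following.
   - With probability $10/13$, hire the first qualified user.
   - With probability $2/13$, make no offers up to and including the first qualified user $b$. Then hire the first user $i\succ b$.
   - With probability $1/13$, run Probe$(\Phi(A),L)$ on $B$.

**Lemma 5.** *Fix $J$ and $f$. Suppose the top user's score exceeds $\theta(S)$ for every set $S$ not containing that user. Then the hiring rules of Algorithm 4 select that user with probability at least $1/e$, not counting purchases by Probe.*

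*Proof.* Consider samples $A$ that omit the top user. The qualified users are the best $m=m(A)$ users, where $1\le m\le j=j(A)$.

Hiring the first qualified user succeeds with probability $1/m$. Skipping that user and hiring the next better one succeeds with probability $\sum_{k=2}^m\frac1{m(k-1)}=H_{m-1}/m$. So the success probability $s(A)$ is $1/m$ if $A$ is not open, and $(10+2H_{m-1})/(13m)$ if it is. In either case,

$$s(A)\ge\tfrac{10}{13}\ \ (m=1),\qquad s(A)\ge\tfrac6{13}\ \ (m=2),\qquad s(A)\ge\tfrac1m\ \ (m\ge3).$$

Thus $s(A)<1/j$ only if $A$ is open and $m=j\le2$. The deficit is $3/13$ for $j=1$ and $1/26$ for $j=2$.

Charge such a deficit to $A'=A\setminus a$, where $a$ is the top user of $A$ and has rank $j+1$. Note that $\Pr[A']\ge\Pr[A]$. Since $A$ is open, $a$ is not qualified for $A'$. Hence $m(A')\le j<j(A')$.

A set $A'$ is charged at most once with $j=1$ and at most once with $j=2$.

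- If $m(A')=1$, its surplus $s(A')-1/j(A')$ is at least $10/13-1/2=3/13+1/26$.
- If $m(A')=2$, only the charge with $j=2$ can occur, and the surplus is at least $6/13-1/3>1/26$.

All deficits are covered, and (4) completes the proof. $\square$

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $\lambda$, Algorithm 4 is an admissible random-order mechanism with ratio $eH_\lambda+O(\lambda^{-c})$.*

*Proof.* Each user's menu is determined by their task, the coins and the earlier bids. A run awards one contract or executes Post once, or buys nothing. So the mechanism is admissible.

If $V>W$, Lemma 5 applies to $o$ whenever $J\le K_o$. Hence

$$\text{if }V>W,\text{ each value }k\le K_o\text{ of }J\text{ contributes at least }\mu_o/(eH). \tag{5}$$

Let $\eta=72\cdot2^{-L}$, which is $\lambda^{-\Omega(1)}$ and is below $1$ for large $\lambda$. If $W<\eta V$, then (5) gives revenue at least $(V+W)/((1+\eta)eH)$.

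Now assume $W\ge\eta V$. Call $A$ *balanced* if $\Phi(A),\Phi(B)\ge W/18$. Since $\Phi(A)\le V+W\le2W/\eta$, a balanced sample has $2^{1-L}\Phi(A)\le W/18\le\Phi(B)$. By Lemma 2, Probe then earns at least $W/(288L)$.

We find a set $I$ of values of $J$, each giving conditional expected revenue at least $W/(10^6L)$.

*Case 1: $K_o\le\lambda^{2/3}$.* Let $I=\{k:\lambda^{2/3}<k\le\lambda\}$. For $J\in I$ we have $Y_o=0$. If $f=1$ and $o\in A$, then $A$ is open: either $a=o$ and $Y_a=0$, or $Y_a\le V\le\Phi(A\setminus a)$. By Lemma 3, the conditional expected revenue is at least

$$\frac12\cdot\frac1e\cdot\frac1{25}\cdot\frac1{13}\cdot\frac W{288L}\ge\frac W{10^6L}.$$

*Case 2: $K_o>\lambda^{2/3}$.* Let $I=\{k:1\le k\le\lambda^{1/3}\}$. For $J\in I$, user $o$ has the top score $V$. Suppose $o\in B$ and $A$ is balanced. At least one of the two values of $f$ satisfies $\Phi(A)\notin[fV,(f+1)V)$. Fix that value.

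- If $\Phi(A)<fV$, then $o$ is qualified. With probability at least $10/13$ someone is hired, earning at least $\theta(A)\ge W/36$.
- If $\Phi(A)\ge(f+1)V$, then $\theta(A\setminus a)\ge V\ge Y_a$ by subadditivity. So $A$ is open, and Probe runs with probability $1/13$.

Since $\Pr[o\in B]\ge1/e$, the bound of Case 1 holds again.

In both cases $\Pr[J\in I]$ tends to $1/3$, so it is at least $1/4$ for large $\lambda$. The values in $I$ therefore contribute at least $W/(4\cdot10^6L)\ge W/H$.

If $W\ge V$, this is already at least $(V+W)/(eH)$. If $W<V$, we add (5) over $k\notin I$. At most $\lambda^{-1/3}K_o$ of the values $k\le K_o$ lie in $I$, so the total is at least

$$\frac{(1-\lambda^{-1/3})V}{eH}+\frac WH .$$

By (1), the ratio is $eH\,(1+O(\eta+\lambda^{-1/3}))=eH+O(\lambda^{-c})$ in every case. $\square$

## 6 Lower Bounds for MCS

We first recall the payment inequality of Chan and Chen [2]. Consider a user with a window of length $\lambda$. At cost $1/k$, let $x_k$ be their expected scheduled time, $p_k$ their expected payment, and $U_k=p_k-x_k/k$. IR gives $U_1\ge0$, and truthfulness gives $U_{k+1}\ge U_k+x_k/(k(k+1))$. Consequently,

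$$x_k\ge\beta k\ \text{ for all }k\le\lambda\quad\Longrightarrow\quad p_\lambda\ge\sum_{k<\lambda}\frac{x_k}{k(k+1)}+\frac{x_\lambda}\lambda\ge\beta H. \tag{6}$$

With a single user this gives the offline lower bound $H_\lambda$, which Theorem 2 matches up to $o(1)$. Online, a further factor of $e$ is lost.

**Theorem 5.** *Fix $\lambda\ge1$. Suppose a random-order mechanism has ratio $\alpha$ for all $n$, meets the budget in every run, and is truthful and IR in expectation over its coins for each arrival order. Then $\alpha\ge eH_\lambda$, even if all users' tasks and windows are known in advance.*

*Proof.* Let $M=n^2\lambda$, $q=n^{-2/3}$ and $\sigma=n^{-1/6}$, with $n$ large enough that $\sigma<1/e$. User $z\in\{1,\dots,n\}$ has a separate task of value $M^z$ and a window of length $\lambda$. An *active* user has cost $1/\lambda$, and an *inactive* user has cost $M^n$.

Generate the order from independent uniform times $t_z\in[0,1]$. Draw independent bits $\xi_v$ of mean $q$. In instance $\mathcal I_z$, user $z$ is active, users above $z$ are inactive, and $v<z$ is active exactly when $\xi_v=1$. Run all instances with the same times, bits and coins, and let $P_z\in[0,1]$ be the payment to $z$ in $\mathcal I_z$.

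**Payments must be large.** Change the cost of $z$ in $\mathcal I_z$ to $1/k$, so that $\mathrm{OPT}\ge kM^z$. A user below $z$ yields revenue at most $\lambda M^{z-1}$. A user above $z$ yields expected revenue at most $1$, by IR and the budget. Thus $x_k\ge k/\alpha-1/n$, and (6) gives

$$\mathbb E P_z\ge H(1/\alpha-1/n). \tag{7}$$

**The budget limits their average.** Put $y_z(t)=\mathbb E[P_z\mid t_z=t]$ and $y=\frac1n\sum_zy_z$. For $v<z$, let $N_{vz}$ count the users with index strictly between $v$ and $z$ who arrive before $v$.

Suppose $t_v<t_z$, $\xi_v=1$, and those $N_{vz}$ users all have bit $0$. Then $\mathcal I_z$ and $\mathcal I_v$ agree through the arrival of $v$, so $v$ is paid $P_v$ in $\mathcal I_z$. Given the times, this condition on the bits has probability $q(1-q)^{N_{vz}}$ and is independent of $P_v$.

Given $t_v=s<t_z$, neither $P_v$ nor $N_{vz}$ depends on $t_z$. So for $t\ge\sigma$, the budget in $\mathcal I_z$ implies

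$$y_z(t)+\sum_{v<z}\int_\sigma^t\mathbb E[P_v\Delta_{vz}\mid t_v=s]\,ds\le1,\qquad \Delta_{vz}=\frac{q(1-q)^{N_{vz}}\mathbf 1[t_z>s]}{1-s}. \tag{8}$$

Fix $t_v=s$, and add fictitious users $z>n$ with independent times. Grouping terms by $N_{vz}$ gives

$$\sum_{z>v}\Delta_{vz}=\frac q{1-s}\sum_{j\ge0}(1-q)^jG_j,$$

where the $G_j$ are independent geometric variables of mean $(1-s)/s$ and variance $(1-s)/s^2$. This sum has mean $1/s$ and variance at most $q/(s^2(1-s))$. The fictitious users contribute $(1-qs)^{n-v}/s$ in expectation. Since $0\le P_v\le1$,

$$\mathbb E\Big[P_v\sum_{v<z\le n}\Delta_{vz}\,\Big|\,t_v=s\Big]\ge\frac{y_v(s)}s-\frac{\sqrt q}{s\sqrt{1-s}}-\frac{(1-qs)^{n-v}}s .$$

The last term averages to at most $1/(nqs^2)$ over $v$. So the averaged errors integrate over $[\sigma,1]$ to at most $2\sqrt q/\sigma+1/(nq\sigma)=3\sigma$. Averaging (8) over $z$ yields

$$y(t)+\int_\sigma^t\frac{y(s)}s\,ds\le1+3\sigma .$$

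Multiply by $1+\ln t$ and integrate over $[1/e,1]$. The right side becomes $(1+3\sigma)/e$. The coefficient of $y(s)$ becomes $1$ for $s\ge1/e$, and $1/(es)\ge1$ for $\sigma\le s<1/e$. Hence

$$\frac1n\sum_z\mathbb EP_z=\int_0^1y(t)\,dt\le\sigma+\frac{1+3\sigma}e .$$

Combine this with (7) and let $n\to\infty$. $\square$

## 7 Related Work

Budget-feasible mechanisms originate with Singer [5]. For single-unit sellers with additive values, Gravin et al. [11] obtained the optimal randomized ratio $2$, which is better than Theorem 1 in that special case. Setting prices from a random sample is standard [1], [6], [7], and Lemmas 1–3 are routine forms of this technique. Constant ratios are known online for single-unit sellers with monotone submodular values [7], even with posted prices [12].

The closest work concerns sellers with several units. Chan and Chen [2] supply the offline lower bound, and our harmonic distribution mirrors the weights in their proof. They list private capacities, budget feasibility in every run, and online multi-unit procurement as open directions. Amanatidis et al. [4] give a deterministic ratio of $k+2+o(1)$ for $k$ public service levels, and $2+\sqrt3$ when each seller is affordable in full.

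Neogi et al. [3] treat far more general valuations and costs. Their logarithmic ratio against OPT assumes that every item is individually affordable. Without that assumption, they obtain constant ratios against a benchmark that discards one seller. Lemma 4 is an online counterpart of the latter result for MCS.

The integral constraint in the proof of Theorem 5 is a continuous form of the secretary linear program of Buchbinder, Jain and Singh [10]. Here it is derived for the payments of a mechanism that knows all values in advance.

## 8 Conclusion

For MCS with private costs and windows, the optimal ratio is $H_\lambda+o(1)$ offline and $eH_\lambda+o(1)$ under random arrivals. For every $\lambda$, our explicit mechanisms are within additive $4$ and $44$ of the respective optima. We have not determined the exact optimum for a fixed $\lambda$, and we do not treat users who manipulate their position in the arrival order.

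## Appendix

**Proof of Lemma 1.** If all slots of users in $F$ are covered, the revenue is at least $u(F)$. Otherwise some $i\in F$ was stopped by the quantity limit, so the revenue exceeds $\tau-\mu_i$. $\square$

**Proof of Lemma 2.** Take the least $\ell\in\{1,\dots,L\}$ with $2\tau\le\Phi(B)$. Then $\tau\ge\min\{z,\Phi(B)\}/4$.

If some $i\in B$ has $K_i\ge1$ and $\mu_i>\tau/2$, the contract branch earns at least $\tau/2$. Otherwise take contributions for $B$, and let $F$ consist of the users with $w_i>0$ and $\rho_i\le1/\tau$. By (2), $w(F)\ge\tau$, so Post earns at least $\tau/2$ by Lemma 1. The right $\ell$ and branch are drawn with probability at least $1/(2L)$. $\square$

**Proof of Lemma 3.** Take contributions for $N\setminus o$. For a group of total contribution $g$, the part falling on a prescribed side has mean at least $g/3$ and is at most $g$. It is therefore at least $g/6$ with probability at least $1/5$.

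If $W\le3V$, the side containing $o$ has $\Phi\ge W/3$, and we apply this observation to the other side. If $W>3V$, every contribution is below $W/3$. So $N\setminus o$ splits into two groups, each contributing at least $W/3$. Apply the observation independently to the two groups, one for each side. $\square$

**Proof of Lemma 4.** Admissibility follows from the menu argument. Assume $W>0$, and let $V'=\max_{i\ne o}V_i$. With probability $1/4$, we have $o\in B$ and a fixed user attaining $V'$ in $A$. So Step 3 earns at least $V'/4$ in expectation.

For Step 2, take contributions for $N\setminus o$, and let $F$ consist of the users with $w_i>0$ and $\rho_i\le2/W$. By (2), $w(F)\ge W/2$. Condition on $o\in B$. Then $w(A)\le\Phi(A)\le W$, so Lemma 1 gives revenue at least

$$\min\{w(A)/2,\ w(F\cap B)\}-V'.$$

Both arguments of the minimum have mean at least $W/4$. Their standard deviations are at most $\sqrt{V'W}/4$ and $\sqrt{V'W}/2$. The expected shortfall of a variable below its mean is at most half its standard deviation. Using $\sqrt{V'W}\le W/6+3V'/2$, the conditional expected revenue is at least

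$$\frac W4-\frac38\sqrt{V'W}-V'\ge\frac{3W-25V'}{16}.$$

The total is at least $\frac8{33}\cdot\frac{3W-25V'}{32}+\frac{25}{33}\cdot\frac{V'}4=\frac W{44}$. $\square$

**Proof of Theorem 2.** *Admissibility.* A run executes Algorithm 1, awards one contract, or executes Post once, so it meets the budget. Computing $\Psi_1$ and $\Psi_2$ takes $O(n^2)$ linear programs.

For $i\in A$ we have $\Psi_1(A\setminus i)\ge\Psi_2(A)$, whatever $i$ bids. So every candidate has $X_i>\theta$, and any user of $B$ who beats a candidate is also a candidate. Thus $i\in A$ wins exactly when three conditions hold: $K_i\ge J_i$; $\mu_iJ_i>\Psi_1(A\setminus i)/\sqrt H$; and $\mu_iJ_i$ beats every other $X_j$. Only the first depends on $i$'s bid, so the menu argument applies.

A user $i\in B$ cannot affect $\theta$, $\tau$ or the set of other candidates. Their menu consists of a contract, a posted offer, both, or neither. If it has both, then $\mu_iJ_i\le\tau$. Selling $k\le\tau/\mu_i$ slots at the posted price gives utility

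$$\frac{k\mu_i}\tau\Big(1-\frac{d_i\tau}{\mu_i}\Big)\le(1-d_iJ_i)^+.$$

So the contract is a best entry when $K_i\ge J_i$, and it is infeasible or unprofitable otherwise. The menu argument applies again.

*Reduction of the ratio.* Let $R$ be the revenue of Steps 2–5, and put $h=W/\sqrt H$. Since $\Psi_1$ and $\Psi_2$ never exceed $W$, we have $R=\max_iX_i$ whenever that maximum exceeds $h$. Thus $R\ge\max_iZ_i$, where $Z_i=X_i\mathbf 1[X_i>h]$, and

$$(V_i-h)/H\le\mathbb EZ_i\le V_i/H .$$

If $W<V/H^2$, then $\mathbb ER\ge\mathbb EZ_o\ge(1-2H^{-2})(V+W)/H$, which gives the claimed ratio. So assume $W\ge V/H^2$. We will show that

$$\mathbb ER\ge(\Phi(N)-2\delta W)/H. \tag{9}$$

Step 1 contributes at least $2\delta W/H$ by Lemma 4. So (9) gives total revenue at least $(1-88\delta/H)\Phi(N)/H$, and the ratio is $H+O(\delta)$.

*Large users.* Number the users so that $V_1\ge V_2\ge\cdots$, with $o$ first, padding with users who have $V_i=0$ if necessary. Let $r=\lceil H^{1/4}\rceil$. Summing the harmonic probabilities gives

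$$\Pr[X_i>W/H]\le\frac{1+\ln^+(HV_i/W)}H\le\pi:=\frac{1+3\ln H}H .$$

The maximum of $Z_1,\dots,Z_r$ is at least their first nonzero term. By independence, and since $V_i\le W$ for $i\ge2$, for large $H$ we have

$$\mathbb E\max_{i\le r}Z_i\ge\mathbb EZ_1+(1-r\pi)\sum_{i=2}^r\mathbb EZ_i\ge\frac{\sum_{i\le r}V_i-rh-r^2\pi W}H\ge\frac{\sum_{i\le r}V_i-\delta W}H. \tag{10}$$

Put $U=\Phi(\{i:i>r\})$, so that $\Phi(N)\le\sum_{i\le r}V_i+U$. If $U\le\delta W$, then (10) implies (9). The same holds if $V_r\ge W/(r-1)$, because then $\sum_{i\le r}V_i\ge V+W$. We may therefore assume

$$U>\delta W,\qquad V_i<W/(r-1)\le2H^{-1/8}U\quad\text{for }i>r .$$

*Small users.* Let $\mathcal E$ be the event that $X_i\le W/H$ for all $i\le r$. It has probability at least $1-r\pi=1-o(1)$, and $\max_{i\le r}Z_i=0$ on it. By (10), it suffices to prove $\mathbb E[R\,\mathbf 1_{\mathcal E}]\ge U/H$.

Take contributions for $\{i:i>r\}$, and let $F$ consist of the users with $w_i>0$ and $\rho_i\le2/U$. By (2), $w(F)\ge U/2$. Each contribution is $o(U)$, so by Chebyshev's inequality, with probability $1-o(1)$,

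$$w(A)\ge U/3\quad\text{and}\quad w(F\cap B)\ge U/5 .$$

Fix such an $A$. Then $U/4\le\Psi_2(A)\le W<U/\delta$, so one allowed $\ell$ gives $U/16<\tau\le U/8$. Fix this $\ell$, and fix any values of $J_i$ for $i\in A\cup\{1,\dots,r\}$ consistent with $\mathcal E$.

If a candidate exists, then $R>\theta\ge U/(4\sqrt H)$. Conditioning instead on the absence of candidates means conditioning separately on $X_i\le\theta$ for each $i\in B$ with $i>r$. Let

$$F'=\{i\in F\cap B:\mu_iJ_i\le\tau\}.$$

A user $i\in F\cap B$ with $\lambda\mu_i\le\tau$ always belongs to $F'$. For any other $i\in F\cap B$, the event $J_i>K_i$ implies $X_i=0$. So the conditional probability that $i\in F'$ is at least

$$\Pr[K_i<J_i\le\tau/\mu_i]\ge\frac1H\ln\frac\tau{2V_i}\ge\frac1H\ln\frac{H^{1/8}}{64}\ge\frac{\ln H}{9H}.$$

Users in $F'$ have $\rho_i\le1/\tau$ and $\mu_i\le V_i\le\tau/2$. Lemma 1 gives $R\ge\min\{U/32,w(F')\}\ge w(F')/32$.

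Whether or not a candidate exists, the conditional expected revenue is therefore at least $U\ln H/(1440H)$. Accounting for the probabilities of $A$, $\ell$ and $\mathcal E$,

$$\mathbb E[R\,\mathbf 1_{\mathcal E}]\ge\frac{(1-o(1))\,U\ln H}{1440H\,\lceil\log_2(8/\delta)\rceil}=(1-o(1))\,\frac{\ln2}{1440\gamma}\cdot\frac UH .$$

Since $\ln2/(1440\gamma)>4$, this exceeds $U/H$ for large $\lambda$, which proves (9). $\square$
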